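# Sharp Thresholds for Variable Screening in Sparse Mixture Regressions with Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Summary:** This article determines when the active covariates of a sparse mixture of regressions can be recovered, and when marginal screening is the best way to recover them. There are $n$ observations, $p$ independent covariates with $\log p\asymp\log n$, at most $s=O(\sqrt n)$ active covariates, and at most $K\ge2$ components, where $K$ may grow at any rate. The covariate and error distributions are unknown and may be non-Gaussian. We assume stretched-exponential tails and covariates that stay away from two-point distributions. Measured in standard errors of a quadratic marginal statistic, the minimax threshold for exact recovery is $\sqrt{2\log p}+\sqrt{2\log\min(s,K^2)}$. Above it, a polynomial-time procedure succeeds without knowing $K$ or $s$. Below it, every procedure fails on some model. For marginal screening with the best possible score, the threshold is $\sqrt{2\log p}+\sqrt{2\log s}$. Hence marginal screening is asymptotically minimax exactly when $K^2\ge sp^{-o(1)}$. Well below the threshold, for small total signal and $s\le p^{1-\gamma}$, we also find the minimax number of selection errors up to a constant factor.

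**Key words:** Heterogeneity, marginal screening, minimax variable selection, non-Gaussian mixture regression, phase transition, sure screening.

## 1. Introduction

Large data sets often pool subpopulations in which the covariates act on the response in different ways. In motif regression, for example, one binding site may have different effects on different groups of genes. Sparse mixtures of regressions describe such data (Städler et al., 2010; Khalili et al., 2011), but they are costly to fit when there are thousands of covariates. It is therefore natural to screen the covariates first. Correlation screening (Fan and Lv, 2008) is unsafe for this purpose, since effects of opposite sign cancel.

Zhang (2017) proposed to screen by fitting a univariate exponential power mixture regression to each covariate. He raised the question of when marginal screening recovers the active covariates of a mixture regression. His consistency theorem allows a bounded number of components, and assumes that the marginal Kullback–Leibler signals of active and inactive covariates are separated.

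Later work has treated parts of the problem. For two components and Gaussian covariates, Fan et al. (2018), Brennan and Bresler (2020) and Arpino and Venkataramanan (2023) studied the gap between sample sizes of order $s$ and $s^2$. Mazumdar and Pal (2022) gave sufficient sample sizes for moment methods with several components and Gaussian covariates. Hermann and Holzmann (2023) proved selection consistency in random coefficient models with $p$ much smaller than $n$. Khalili et al. (2026) proved it for overfitted mixtures with $p$ and $K$ fixed. For the related problem of sparse Gaussian clustering, Even et al. (2025) described the effect of many groups up to logarithmic factors.

Three questions remain. First, how large must the coefficients be for the active set to be recoverable? In a homogeneous regression the answer is $\sqrt{2\log p}+\sqrt{2\log s}$ standard errors (Genovese et al., 2012; see Butucea et al., 2018, for the sequence model). We know of no published counterpart for mixtures. Secondly, how does the answer depend on the number of components? Finally, what is lost by examining the covariates one at a time?

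We answer these questions in the minimax sense for independent covariates, under Conditions (C1)–(C4) below. The number $s$ in the classical formula is replaced by $\min(s,K^2)$, and the standard error is now that of a mean squared coefficient. For marginal rules the number $s$ stays.

The quantity $K^2$ arises as follows. Each active covariate has a vector of $K$ coefficients. Any $m$ such vectors have average squared correlation at least $1/K$, and these correlations show up as interactions in the regression of $y^2$ on the covariates. Near the threshold, and ignoring logarithms, the evidence that $m$ active covariates give about one of their number has size $m/K$, against noise of size $\sqrt m$. So all but about $K^2$ active covariates can be found through the others. Only the rest must pass a marginal test. Our lower bound shows that nearly $K^2$ covariates can indeed be arranged to give no useful evidence about one another.

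Section 2 describes the model and the procedure. Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in Section 5.

## 2. Methodology

Let $(y_i,\mathbf x_i)$, $i=1,\dots,n$, be independent copies of $(y,\mathbf x)$, where $\mathbf x=(x_1,\dots,x_p)^T$ and

$$
y=\mathbf x^T\boldsymbol\beta_Z+e. \tag{2.1}
$$

The label $Z\in\{1,\dots,K\}$ is unobserved, $P(Z=k)=\pi_k$, and $(Z,e)$ is independent of $\mathbf x$. The distribution of $e$ given $Z=k$ is unspecified and includes any intercept. Exponential power mixtures are a special case. Put

$$
M=\sum_{k=1}^K\pi_k\boldsymbol\beta_k\boldsymbol\beta_k^T,\qquad \theta_j=M_{jj}=\sum_{k=1}^K\pi_k\beta_{kj}^2,\qquad S=\{j:\theta_j>0\}.
$$

The aim is to recover the active set $S$. We write $\mathbf Y$ for the vector of responses and $\mathbf X_j$ for the $j$-th column of the design.

### 2.1 *Two moment identities*

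For a random variable $W$, let $q(W)$ be the residual from the population least squares regression of $W^2$ on $(1,W)$, and let $\Delta(W)=Eq(W)^2$. If $W$ is standardized, then

$$\Delta(W)=EW^4-(EW^3)^2-1 .$$

This equals 2 for a normal variable, and vanishes exactly when $W$ takes two values.

Suppose the covariates are independent and standardized. Expanding $y^2$ gives $E\{q(x_j)y\}=0$ and

$$
E\{q(x_j)q(y)\}=\theta_j\Delta(x_j),\qquad E(x_jx_ly^2)=2M_{jl}\quad(j\ne l). \tag{2.2}
$$

Thus an active covariate with at least three values always has a marginal signal. Two values are not enough: if $x_1=\pm1$ and the slope is $\pm1$ with equal probabilities, independently of $e$, then $y$ is independent of $x_1$. Hermann and Holzmann (2023) found the same three-point condition for identifying $M$.

### 2.2 *Screening and recall*

Let $R=\lceil\log_2\log p\rceil$ and $\tau=\exp(\sqrt{\log p})$. Set aside $2R$ batches of $\lfloor n/\log p\rfloor$ observations each. This leaves $n_0=n\{1-o(1)\}$ observations.

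*Screening step*: On these $n_0$ observations, put $\tilde y_i=y_i+\zeta_i/\log p$, with independent $N(0,1)$ variables $\zeta_i$. Regress $x_j^2$ on $(1,x_j)$ and $\tilde y^2$ on $(1,\tilde y)$. Let $T_j$ be $\sqrt{n_0}$ times the sample correlation of the two residuals, or zero if this is undefined. Set

$$\hat S_0=\{j:T_j>\sqrt{2\log p}+1\}.$$

*Recall step*: Start with all covariates unconfirmed, $U_0=\{1,\dots,p\}$. In round $r=1,\dots,R$, do the following.

1. Toss a fair coin for each covariate. Let $B_r$ consist of the members of $U_{r-1}\cap\hat S_0$ that receive heads.
2. Let $\hat M_{jl}$ and $\hat M'_{jl}$ be the averages of $x_jx_ly^2/2$ over two unused batches, and compute $W_j=\sum_{l\in B_r\setminus\{j\}}\hat M_{jl}\hat M'_{jl}$.
3. Set $U_r=\{j\in U_{r-1}:W_j\le\tau|B_r|^{1/2}/n\}$.

The estimator is $\hat S=\hat S_0\cup U_R^c$. It takes $O\{np(1+|\hat S_0|)\}$ operations and uses no knowledge of $K$, $s$, the signal size or the distributions.

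The screening step is a version of diagonal thresholding (Johnstone and Lu, 2009; Cai et al., 2016). Chaganty and Liang (2013) used $M$ to fit mixtures of regressions. Birnbaum et al. (2013) enlarged a screened set through off-diagonal entries in sparse principal component analysis. In our recall step the reference set shrinks from round to round, which lowers the noise until only about $K^2$ active covariates remain unconfirmed.

## 3. Theory

Fix positive constants $\Delta_x,\Delta_y$ and $A$, and write $\|W\|_\nu=(E|W|^\nu)^{1/\nu}$. Let $\mathcal P(b)$ be the class of models (2.1) that satisfy the following conditions.

(C1): The covariates are independent, with mean 0, variance 1 and $\Delta(x_j)\ge\Delta_x$.

(C2): For all $\nu\ge1$ and all $j$, $\|x_j\|_\nu\le A\nu^A$ and $\|y\|_\nu\le A\nu^A$. Also $1/A\le\Delta(y)\le\Delta_y$.

(C3): There are at most $K$ components, $|S|\le s$, and $\theta_j\ge b^2$ for all $j\in S$.

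The moment bounds in (C2) amount to stretched-exponential tails. There is no lower bound on the proportions $\pi_k$, and the components need not be separated.

The lower bounds hold in a much smaller class. Fix any symmetric sub-Gaussian distribution $F$ with variance 1 and $\Delta(F)=\Delta_x$. A three-point distribution with these properties exists for every $\Delta_x$. Let $\mathcal G(b)$ contain the members of $\mathcal P(b)$ with covariates drawn from $F$, equal proportions, and one Gaussian error distribution common to all components. We take $A$ large enough in terms of $F$ and $\Delta_y$.

Limits are taken under the following condition.

(C4): $n\to\infty$, $\log p\asymp\log n$, $1\le s\le\min(p,A\sqrt n)$, and $K\ge2$.

The bound $s\le A\sqrt n$ costs nothing near the threshold, because $|S|b^2\le\operatorname{tr}M\le Ey^2$. Define

$$
b_*^2(m)=\Big(\frac{\Delta_y}{n\Delta_x}\Big)^{1/2}\Big(\sqrt{2\log p}+\sqrt{2\log m}\Big),\qquad m_*=\min(s,K^2).
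$$

**THEOREM 1:** *Assume (C4), and fix $0<\varepsilon<1$.*

*(i) If $b^2\ge(1+\varepsilon)b_*^2(m_*)$, then $\inf_{P\in\mathcal P(b)}P(\hat S=S)\to1$.*

*(ii) If $b^2\le(1-\varepsilon)b_*^2(m_*)$, then $\sup_{\tilde S}\inf_{P\in\mathcal G(b)}P(\tilde S=S)\to0$, where the supremum is over all estimators.*

So neither computation nor ignorance of the distributions changes the minimax threshold for exact recovery.

A *marginal rule* is an estimator of the form $\{j:\psi(\mathbf Y,\mathbf X_j)>\hat c\}$. The score $\psi$ is any real measurable function, possibly chosen at random independently of the data. The cut-off $\hat c$ may depend on all the data. Examples are $\hat S_0$, correlation screening, and the mixture BIC score with the elbow cut-off of Zhang (2017).

**THEOREM 2:** *Assume (C4), and fix $0<\varepsilon<1$.*

*(i) If $b^2\ge(1+\varepsilon)b_*^2(s)$, then $\inf_{P\in\mathcal P(b)}P(\hat S_0=S)\to1$.*

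*(ii) If $b^2\le(1-\varepsilon)b_*^2(s)$, there is a sequence of two-component models in $\mathcal G(b)$ under which the probability of recovering $S$ tends to zero, uniformly over marginal rules.*

Marginal screening therefore attains the minimax threshold if and only if $K^2\ge sp^{-o(1)}$. In that case the quadratic statistic $T_j$ attains it, and no mixture has to be fitted.

If a few errors are tolerated, the number of components changes the order of the required sample size. The next theorem does not need (C4).

**THEOREM 3:** *Fix $0<\gamma<1$. There are positive constants $c_0,c,C$, depending only on $\gamma,A,F$ and $\Delta_y$, with the following property. Suppose that $K\ge2$, $p\ge C$, $1\le s\le p^{1-\gamma}$, $sb^2\le c_0$ and $nb^4\le c_0\log p$. Then, for both $\mathcal Q=\mathcal G(b)$ and $\mathcal Q=\mathcal P(b)$,*

$$
c\,m_0\le\inf_{\tilde S}\sup_{P\in\mathcal Q}E|\tilde S\,\triangle\,S|\le C\,m_0,\qquad m_0=\min\Big\{s,\ \frac{K(K+\log p)}{nb^4}\Big\}.
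$$

For example, take $b^2=c_0/s$ and $p^\gamma\le s\le p^{1-\gamma}$. By Theorems 2 and 3, the sample size needed to reduce the expected number of errors to a small fixed fraction of $s$ has order

$$
\min\{Ks\log p+K^2s,\ \ s^2\log p\}.
$$

Screening achieves the second term (replace $\hat S_0$ by the empty set if $|\hat S_0|>s$). The gap between $s$ and $s^2$ known for two components thus narrows as $K$ grows, and closes at $K\asymp\sqrt{s\log p}$. The first term parallels the rate of Cai et al. (2013) for sparse principal subspaces.

The same arguments give the threshold for sure screening, where a larger set may be retained.

**COROLLARY 1:** *Assume (C4) and $3s\le d\le p^{1-\gamma}$, with $\gamma>0$ and $0<\varepsilon<1$ fixed. Define $b_d^2$ as $b_*^2(m_*)$, with $\log(p/d)$ in place of $\log p$. If $b^2\ge(1+\varepsilon)b_d^2$, some estimator satisfies $P(S\subset\tilde S,\ |\tilde S|\le d)\to1$ uniformly over $\mathcal P(b)$. If $b^2\le(1-\varepsilon)b_d^2$, the infimum of this probability over $\mathcal G(b)$ tends to zero for every estimator.*

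## 4. Discussion and Conclusion

For independent covariates, we have replaced the usual assumption on marginal signals by a condition on the regression coefficients that is necessary and sufficient, to first order, in the minimax sense. Joint information helps only when there are more than about $K^2$ active covariates. When the population is more heterogeneous than that, marginal screening is minimax optimal among all procedures.

The results have several limits. They concern the union of the component supports. They are also worst-case statements, so a likelihood-based score may do better than $T_j$ for a particular non-Gaussian model. The dependent $t_2$ covariates for which Zhang (2017) reported large gains lie outside (C1) and (C2). The estimators behind Theorem 3 and Corollary 1 use the parameters of the class and an exhaustive search. Finally, $\tau$ was chosen for the asymptotic argument, and we have not studied its calibration in finite samples.

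## 5. Supplementary Materials

Below, $c$ and $C$ are positive constants, and $\ell$ denotes a quantity of the form $C(\log p)^C$. All three may change from line to line. Condition (C4) is in force in Appendices A and B. An event holds *with overwhelming probability* (w.o.p.) if, for any fixed $D$, the constants can be chosen so that it fails with probability at most $p^{-D}$ for large $n$. All bounds are uniform over the models considered.

Call $W$ *tame* if $\|W\|_\nu\le C\nu^C$ for all $\nu\ge1$. Fixed polynomials in tame variables, and their conditional expectations, are tame. For independent centered variables and $\nu\ge2$, symmetrization and the inequalities of Khintchine and Minkowski give

$$\Big\|\sum_iW_i\Big\|_\nu\le2\sqrt\nu\Big(\sum_i\|W_i\|_\nu^2\Big)^{1/2}.$$

Hence $\mathbf a^T\mathbf x$ is tame for unit vectors $\mathbf a$. By Markov's inequality with $\nu\asymp\log p$, a tame variable is w.o.p. at most $\ell$ in size. Likewise, the mean of $N$ independent copies is w.o.p. within $\ell/\sqrt N$ of its expectation.

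### Appendix A. *Proofs of Theorems 1(i) and 2(i)*

Let $P\in\mathcal P(b)$ and $\mu=b^2(n\Delta_x/\Delta_y)^{1/2}$.

**LEMMA 1:** *Let $n_0=n\{1-o(1)\}$ and $0\le t\le\mu=O(\sqrt{\log p})$.*

*(a) If $j\notin S$, then $P(T_j>t)\le2e^{-t^2/2}$ for large $n$.*

*(b) If $j\in S$, there is a $\sigma$-field $\mathcal F_j$ that determines every $T_l$ with $l\ne j$ and satisfies, w.o.p.,*

$$P(T_j\le t\mid\mathcal F_j)\le p^{o(1)}e^{-(\mu-t)^2/2}.$$

*Proof.* Write $q=q(x_j)$, $g=q(\tilde y)$ and $v=\Delta(x_j)\Delta(\tilde y)$. Since $\Delta(y)\le E(y-Ey)^4\le C\operatorname{Var}(y)^{1/2}$, the variance of $y$ is bounded below. Therefore $q$ and $g$ are tame, $\Delta(\tilde y)=\Delta(y)+o(1)$, and $v\asymp1$. The identities (2.2) also hold for $\tilde y$.

Replace $x_j$ by an independent copy in the formula for $\tilde y$. The result has the law of $\tilde y$, is independent of $x_j$, and is at $L^2$ distance $\sqrt{2\theta_j}$ from $\tilde y$. By the Cauchy–Schwarz inequality,

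$$Eq^2g^2=v+O(\sqrt{\theta_j}),\qquad Ex_jg=O(\sqrt{\theta_j}).$$

W.o.p., the sample residuals differ from $q$ and $g$ by affine functions of $x_j$ and $\tilde y$, respectively, with coefficients $O(\ell/\sqrt n)$. Their mean squares are within $\ell/\sqrt n$ of $\Delta(x_j)$ and $\Delta(\tilde y)$. As $Eq=Eg=Eq\tilde y=0$, we get, w.o.p.,

$$
T_j=(n_0v)^{-1/2}\sum_iq_ig_i+O(\ell\sqrt{\theta_j}+\ell/\sqrt n). \tag{A.1}
$$

Let $\mathcal F_j$ be generated by $Z_i,e_i,\tilde y_i$ and $x_{il}$, $l\ne j$, for the $n_0$ observations. An event of probability $p^{-D}$ has conditional probability at most $p^{-D/2}$, except on a set of probability $p^{-D/2}$. Such events may thus be ignored in (b). If $\theta_j>n^{-1/4}$, then (A.1) gives $T_j\ge cn^{1/4}$ w.o.p., and (b) follows.

Now let $\theta_j\le n^{-1/4}$, so that the error in (A.1) is $O(n^{-c})$. Put $X=qg\,1\{|qg|\le\ell\}$, with $\ell$ so large that $\|X-qg\|_2\le1/n$ and, w.o.p., $X_i=q_ig_i$ for all $i$. Bernstein's inequality for $\sum X_i$ proves (a).

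For (b), let $h$ be the conditional mean of $q$ given $Z,e,\tilde y$ and the other covariates. It is a function $h(Z,o)$ of $Z$ and $o=\beta_{Zj}x_j+\zeta/\log p$. Given $(Z,x_j)$, the laws of $o$ and $\zeta/\log p$ differ in total variation by at most $|\beta_{Zj}x_j|\log p$. Also $E\{q\operatorname{sgn}h(Z,\zeta/\log p)\}=0$, by independence. Therefore

$$E|h|=E\{q\operatorname{sgn}h(Z,o)\}\le C\sqrt{\theta_j}\log p,$$

and $Eg^2h^2\le(E|h|)^{1/2}(Eg^4|h|^3)^{1/2}\le n^{-c}$. The conditional mean of $X$ is within $1/n$ of $gh$ in $L^2$. Bernstein's inequality now gives, w.o.p.,

$$
\sum_iE(X_i\mid\mathcal F_j)=n_0\theta_j\Delta(x_j)+O(n^{1/2-c}),\qquad\sum_iE(X_i^2\mid\mathcal F_j)\le n_0v(1+n^{-c}).
$$

The $X_i$ are independent given $\mathcal F_j$, and $n_0\theta_j\Delta(x_j)/\sqrt{n_0v}\ge\mu\{1-o(1)\}$. A conditional application of Bernstein's inequality proves (b). ∎

For $j,l\in S$, put $\Omega_{jl}=M_{jl}/\sqrt{\theta_j\theta_l}$. This matrix is positive semidefinite, with unit diagonal and rank at most $K$. Applying the Cauchy–Schwarz inequality to the eigenvalues of a principal submatrix gives

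$$
\sum_{j,l\in I}\Omega_{jl}^2\ge|I|^2/K\qquad\text{for all }I\subset S. \tag{A.2}
$$

**LEMMA 2:** *Let $nb^4\ge1$, and run the recall step with a fixed set $V\subset S$ in place of $\hat S_0$. Then, w.o.p., $S^c\subset U_R$ and $|U_R\cap V|\le CK^2\tau^2$.*

*Proof.* Fix $r$ and $j$, and condition on $B_r$. Let $\mathbf u=(M_{jl})_{l\in B_r\setminus\{j\}}$, with estimates $\hat{\mathbf u}$ and $\hat{\mathbf u}'$. For a unit vector $\mathbf a$, the estimate $\mathbf a^T\hat{\mathbf u}$ is an average of copies of the tame variable $x_j(\mathbf a^T\mathbf x)y^2/2$. The two batches are independent. So, w.o.p.,

$$
|\hat{\mathbf u}-\mathbf u|\le\ell\sqrt{|B_r|/n},\quad|\mathbf u^T(\hat{\mathbf u}-\mathbf u)|\le\ell|\mathbf u|/\sqrt n,\quad|\hat{\mathbf u}^T(\hat{\mathbf u}'-\mathbf u)|\le\ell|\hat{\mathbf u}|/\sqrt n.
$$

It follows that $\big|W_j-|\mathbf u|^2\big|\le|\mathbf u|^2/2+\ell|B_r|^{1/2}/n$. Since $\ell=o(\tau)$, no inactive covariate is confirmed. Moreover, every $j\in U_r$ has $|\mathbf u|^2\le4\tau|B_r|^{1/2}/n$.

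Put $V_r=U_r\cap V$. We apply Chernoff's bound to the coins, with the weights $\Omega_{jl}^2\in[0,1]$, and use $M_{jl}^2\ge b^4\Omega_{jl}^2$. W.o.p., every $j\in V_r$ satisfies

$$
\sum_{l\in V_{r-1}}\Omega_{jl}^2\le4\sum_{l\in B_r\setminus\{j\}}\Omega_{jl}^2+\ell\le17\tau|V_{r-1}|^{1/2}.
$$

Summing over $j\in V_r$ and using (A.2) gives $|V_r|\le17K\tau|V_{r-1}|^{1/2}$. Iterating, $|V_R|\le(17K\tau)^2p^{2^{-R}}\le CK^2\tau^2$. ∎

*Proof of Theorems 1(i) and 2(i).* The classes shrink as $b$ grows, so take $b^2=(1+\varepsilon)b_*^2(m)$, where $m=m_*$ or $m=s$. Lemma 1(a) gives $P(\hat S_0\subset S)\to1$. For $j\in S$, Lemma 1(b) gives, w.o.p.,

$$P(j\notin\hat S_0\mid\mathcal F_j)\le\alpha:=p^{-\varepsilon^2/2}/m. \tag{A.3}$$

With $m=s$, a union bound proves Theorem 2(i).

Now let $m=m_*$. By Lemma 2, $P(\hat S\subset S)\to1$. Let $u_j(V)$ be the probability that $j\in U_R$ when the recall step is run with $V$. Suppose $j\notin V$. The run with $V$ does not use the coins of $j$, and it coincides with the run with $V\cup\{j\}$ when those coins are all tails. Hence $u_j(V)\le2^Ru_j(V\cup\{j\})$.

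The set $\hat S_0\setminus\{j\}$ is $\mathcal F_j$-measurable. When (A.3) holds, $P(j\notin\hat S_0\mid\mathcal F_j)\le2\alpha P(j\in\hat S_0\mid\mathcal F_j)$. Since the two steps use independent data, for $j\in S$ we have

$$
P(\hat S_0\subset S,\ j\notin\hat S)\le2^{R+1}\alpha\,E\big[1\{j\in\hat S_0\subset S\}u_j(\hat S_0)\big]+p^{-2}.
$$

For $V\subset S$, Lemma 2 gives $\sum_{j\in V}u_j(V)=E|U_R\cap V|\le Cm_*\tau^2$. Summing over $j\in S$,

$$P(\hat S_0\subset S,\ S\not\subset\hat S)\le C2^R\tau^2p^{-\varepsilon^2/2}+p^{-1}\to0 .\qquad\blacksquare$$

### Appendix B. *Proofs of Theorems 1(ii) and 2(ii)*

Let $|S|=m$, and let $\Xi$ be a $J\times m$ matrix of signs with rows $\boldsymbol\xi_k$. Put $w_k=b\,\boldsymbol\xi_k^T\mathbf x_S$ and $\sigma^2=1-mb^2$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and $\phi=\phi_1$. We draw the covariates from $F$ and give $y$ the conditional density

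$$
f_\Xi=\frac1{2J}\sum_{k=1}^J\{\phi_\sigma(y-w_k)+\phi_\sigma(y+w_k)\}. \tag{B.1}
$$

Let $P_{S,\Xi}$ be the law of $n$ observations, and $P_S$ its average over a uniformly random $\Xi$. Under the reference law $Q$, the observations are independent, and $y$ is standard normal and independent of $\mathbf x$.

In (B.1), $\Delta(y)=2+\kappa mb^4$, where $\kappa=Ex_1^4-3$. Suppose $2J\le K$, $m\le s$ and $mb^2$ is small. Multiplying $y$ by $\{\Delta_y/\Delta(y)\}^{1/4}$ then gives a member of $\mathcal G(b')$, with $b'^2=b^2\{\Delta_y/\Delta(y)\}^{1/2}$. The multiplier is the same for all $S$ and $\Xi$ of the given size. So we work with (B.1) and put

$$\mu=b^2(n\Delta_x/2)^{1/2}=\{1+O(mb^4)\}\,b'^2(n\Delta_x/\Delta_y)^{1/2}.$$

The factor $1+O(mb^4)$ is absorbed by decreasing $\varepsilon$.

Write $H_k$ for the monic Hermite polynomials. For two sign matrices put $N=\|\Xi\Xi'^T\|_F$, and define

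$$g_{\Xi,k}=\{\phi_\sigma'(y+w_k)-\phi_\sigma'(y-w_k)\}/2.$$

The next two lemmas do not use (C4).

**LEMMA 3:** *If $mb^2$ is below a small constant, then $f_\Xi/\phi$ and $g_{\Xi,k}/\phi$ are bounded in $L^4(Q)$, and*

$$
1-Cmb^4\le E_Q(f_\Xi f_{\Xi'}/\phi^2)\le1+Cb^4(m+N^2/J^2), \tag{B.2}
$$

$$
|E_Q(g_{\Xi,k}\,g_{\Xi',l}/\phi^2)|\le C(b^2|\boldsymbol\xi_k^T\boldsymbol\xi'_l|+mb^4). \tag{B.3}
$$

*Proof.* Put $\rho=mb^2$. The $L^4$ bounds follow from $\phi_\sigma(y-w)/\phi(y)\le\sigma^{-1}e^{yw/\sigma^2}$, because each $w_k/\sqrt\rho$ is sub-Gaussian.

For a function $f$, let $\hat f(t)=\int f(y)e^{ty-t^2/2}dy$. Let $t$ be standard complex Gaussian, so that $Et^k\bar t^{\,l}=k!\,1\{k=l\}$. Parseval's identity for Hermite polynomials reads

$$\int f_1f_2/\phi=E\hat f_1(t)\hat f_2(\bar t).$$

The transform of $\phi_\sigma(\cdot-w)$ is $e^{tw-\rho t^2/2}$. That of $\phi_\sigma'(\cdot-w)$ is the same multiplied by $-t$.

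Take $w=b\boldsymbol\xi^T\mathbf x_S$, $w'=b\boldsymbol\xi'^T\mathbf x_S$ and $\omega=b^2\boldsymbol\xi^T\boldsymbol\xi'$. With $\chi(u)=e^{-u^2/2}Ee^{ux_1}$,

$$
E_{\mathbf x}\,e^{tw+\bar tw'-\rho(t^2+\bar t^2)/2}=e^{\omega|t|^2}\prod_{j\in S}\chi(bt\xi_j+b\bar t\xi'_j).
$$

Since $F$ is symmetric and sub-Gaussian, $|\chi(u)|\le e^{C|u|^2}$ and $|\chi(u)-1|\le C|u|^4e^{C|u|^2}$. So the product is $1+O(mb^4|t|^4e^{C\rho|t|^2})$. The variable $|t|^2$ is standard exponential, and Fubini's theorem applies for small $\rho$. We obtain

$$
E_Q\frac{\phi_\sigma(y-w)\phi_\sigma(y-w')}{\phi^2}=\frac1{1-\omega}+O(mb^4),
$$

$$
E_Q\frac{\phi'_\sigma(y-w)\phi'_\sigma(y-w')}{\phi^2}=\frac1{(1-\omega)^2}+O(mb^4).
$$

The even part in $\omega$ of the first identity gives (B.2). The odd part of the second gives (B.3). ∎

Let $\mathcal X=\{\Xi:\|\Xi\|_{\rm op}^2\le C_0(m+J)\}$. For a large absolute constant $C_0$, a uniform sign matrix lies outside $\mathcal X$ with probability at most $e^{-m-J}$ (Vershynin, 2018, Theorem 4.4.5).

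**LEMMA 4:** *Let $\boldsymbol\eta,\boldsymbol\eta'$ and $\Xi'$ have independent uniform signs as entries.*

*(a) If $\|\Gamma\|_F\le1/2$, then $E\exp(\boldsymbol\eta^T\Gamma\boldsymbol\eta')\le2$.*

*(b) If $\Xi\in\mathcal X$ and $0\le u\le u_0:=1/\{4C_0(m+J)\}$, then $E_{\Xi'}e^{uN^2}\le e^{2uJ^2m}$.*

*Proof.* Let $\|B\|_{\rm op}\le1/2$, and let $\boldsymbol\zeta$ be a standard Gaussian vector. From $\cosh a\le e^{a^2/2}$,

$$
Ee^{|B\boldsymbol\eta|^2}=Ee^{\sqrt2\,\boldsymbol\zeta^TB\boldsymbol\eta}\le Ee^{|B^T\boldsymbol\zeta|^2}=\det(I-2BB^T)^{-1/2}\le e^{2\|B\|_F^2}.
$$

For (a), first average over $\boldsymbol\eta$, and then take $B=\Gamma/\sqrt2$. For (b), take $B=\sqrt u\,\Xi$ for each row of $\Xi'$. ∎

The next lemma is the main step. It shows that, when $m\ll J^2$, adding a covariate $j$ to the model acts like shifting a single standard normal statistic by $\mu$, even on rare events. That statistic is

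$$T_j^0=(2n\Delta_x)^{-1/2}\sum_iH_2(x_{ij})H_2(y_i).$$

It has mean $\mu$ for $j\in S$. We split a second moment according to the overlap of two independent copies of the parameter, a device used by Banks et al. (2018). We assume

$$
\mu^2\asymp\log p,\qquad mb^2\le p^{-c},\qquad m-1\le J^2p^{-c},\qquad J\le p. \tag{B.4}
$$

In particular, $nb^4\asymp\log p$.

**LEMMA 5:** *Under (B.4), uniformly over $j\in S$, $|a|\le\mu$ and events $\mathcal E$,*

$$
P_S(\mathcal E,\ T_j^0\le\mu-a)\le p^{o(1)}e^{\mu^2/2-(\mu+a)^2/4}\,P_{S\setminus\{j\}}(\mathcal E)^{1/2}+p^{-2}.
$$

*Proof.* Put $\rho=mb^2$ and $z=x_j$. In this proof $\Xi,w_k,\sigma,f_\Xi$ and $\mathcal X$ refer to the set $S\setminus\{j\}$, and $\boldsymbol\eta$ is the column of signs for $j$. Let $L_\Xi=\prod_i f_\Xi(y_i\mid\mathbf x_i)/\phi(y_i)$ and $\bar L=E_\Xi L_\Xi$. Let $r=f_{(\Xi,\boldsymbol\eta)}/f_\Xi$, where the numerator has error variance $\sigma_1^2=\sigma^2-b^2$. With respect to $Q$, the density of $P_{S\setminus\{j\}}$ is $\bar L$, and that of $P_S$ is $E_{\Xi,\boldsymbol\eta}(L_\Xi\prod_ir_i)$.

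*Step 1: expansion for one observation.* Let $\ell_0$ be a large power of $\log p$. Put

$$G_\Xi=\{|y|\le\ell_0,\ \max_k|w_k|\le\ell_0\sqrt\rho\},\qquad r^\circ=r\,1\{|z|\le\ell_0\}.$$

For fixed $\sigma$, Mehler's formula gives the Taylor series

$$\phi_{\sigma_1}(u-bz)=\sum_{\nu\ge0}(-b)^\nu H_\nu(z)\phi_\sigma^{(\nu)}(u)/\nu!.$$

If $|u|,|z|\le2\ell_0$, the remainder after order four is $O(\ell b^5)\phi_\sigma(u)$. Hence, on $G_\Xi$ and for $|z|\le\ell_0$,

$$
r=1+\sum_{\nu=1}^4\frac{b^\nu H_\nu(z)c_\nu}{\nu!}+O(\ell b^5),\qquad c_\nu=\frac1{2Jf_\Xi}\sum_{k,\pm}(\mp\eta_k)^\nu\phi_\sigma^{(\nu)}(y\mp w_k).
$$

On $G_\Xi$ we have $\phi_\sigma^{(\nu)}(y\mp w_k)/\phi(y)=(-1)^\nu H_\nu(y)+O(\ell\sqrt\rho)$. Thus $c_\nu=H_\nu(y)+O(\ell\sqrt\rho)$ for even $\nu$, and $c_\nu=O(\ell\sqrt\rho)$ for odd $\nu$. Also

$$c_1=\boldsymbol\eta^T\mathbf v,\qquad v_k=g_{\Xi,k}/(Jf_\Xi)=O(\ell\sqrt\rho/J).$$

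Since $EH_\nu(z)=0$ for $\nu=1,2,3$, we get $E_zr^\circ=1+O(\ell b^4)$.

Let primes refer to a second copy $(\Xi',\boldsymbol\eta')$. Put $\lambda=\mu+a$, $\vartheta=\lambda/\mu\in[0,2]$ and $h=b^2H_2(z)H_2(y)/2$. Then $\lambda T_j^0=\vartheta\sum_ih_i$. Multiply the expansions of $r$, $r'$ and $e^{-\vartheta h}$, and integrate over $z$. The terms of orders $b$ and $b^3$ are odd in $z$ and vanish. The terms of order $b^4$ that contain an odd-indexed coefficient are $O(\ell\sqrt\rho\,b^4)$. So, on $G_\Xi\cap G_{\Xi'}$,

$$
\begin{aligned}
E_z(r^\circ r'^\circ e^{-\vartheta h})={}&1+b^2c_1c_1'+\frac{\Delta_xb^4}4H_2(y)^2\Big(1-2\vartheta+\frac{\vartheta^2}2\Big)\\
&+\frac{\kappa b^4}{12}H_4(y)+O(\ell\sqrt\rho\,b^4).
\end{aligned}\tag{B.5}
$$

*Step 2: truncation.* Let $L_\Xi^\circ=L_\Xi$ if $\Xi\in\mathcal X$ and all observations lie in $G_\Xi$, and let $L^\circ_\Xi=0$ otherwise. Let $\mathcal D$ be the event

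$$
\Big|\frac1n\sum_iH_2(y_i)^2-2\Big|+\Big|\frac1n\sum_iH_4(y_i)\Big|\le\frac1{\log p},\qquad\bar L\ge e^{-\ell_1}.
$$

The function $\Lambda=1_{\mathcal D}\,E_{\Xi,\boldsymbol\eta}(L_\Xi^\circ\prod_ir_i^\circ)$ is at most the density of $P_S$.

All the restrictions, except the one on $\bar L$, hold w.o.p. under the joint law of the signs and the data. For $\mathcal X$ this is because $J\ge p^{c/2}$ when $m\ge2$, while $\Xi$ is empty when $m=1$. The restriction on $\bar L$ removes mass at most $e^{-\ell_1}(1+\ell b^4)^n\le e^{\ell-\ell_1}$. Taking for $\ell_1$ a large power of $\log p$, we get $E_Q\Lambda\ge1-p^{-2}$. By the Cauchy–Schwarz inequality,

$$
P_S(\mathcal E,\ T_j^0\le\mu-a)\le p^{-2}+P_{S\setminus\{j\}}(\mathcal E)^{1/2}\Big\{e^{\lambda(\mu-a)}E_Q\big(e^{-\lambda T_j^0}\Lambda^2/\bar L\big)\Big\}^{1/2}.
$$

Put $\Gamma=b^2\sum_i\mathbf v_i\mathbf v_i'^T$. On $\mathcal D$, the product of (B.5) over the observations is at most

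$$\exp\{\boldsymbol\eta^T\Gamma\boldsymbol\eta'+\mu^2-2\mu\lambda+\lambda^2/2+o(\log p)\}.$$

Since $\lambda(\mu-a)+\mu^2-2\mu\lambda+\lambda^2/2=\mu^2-(\mu+a)^2/2$, it remains to show that

$$
\mathcal I=E_Q\Big[1_{\mathcal D}\,\bar L^{-1}E_{\Xi,\Xi'}\big\{L_\Xi^\circ L_{\Xi'}^\circ\,E_{\boldsymbol\eta,\boldsymbol\eta'}\exp(\boldsymbol\eta^T\Gamma\boldsymbol\eta')\big\}\Big]
$$

is bounded.

*Step 3: the overlap.* By Lemma 4(a), the part with $\|\Gamma\|_F\le1/2$ contributes at most $2E_Q\bar L=2$. This settles $m=1$, where $\Gamma=0$. Let $m\ge2$. When $L_\Xi^\circ L_{\Xi'}^\circ>0$, we have $\boldsymbol\eta^T\Gamma\boldsymbol\eta'\le\ell nb^2\rho\le\ell m$. Hence

$$
\mathcal I\le2+e^{\ell m}\,E_{\Xi,\Xi'}E_Q\big[L_\Xi^\circ L_{\Xi'}^\circ1\{\|\Gamma\|_F>1/2\}\big]. \tag{B.6}
$$

Put $N_0=J^2/(\log p)^2$. First fix $\Xi,\Xi'\in\mathcal X$ with $N\le N_0$. Let $\Pi$ be the measure for one observation with $Q$-density $1_{G_\Xi\cap G_{\Xi'}}f_\Xi f_{\Xi'}/\phi^2$. For large $\ell_0$, we have $Q(G_\Xi^c)\le b^8$. By the $L^4$ bounds, restriction to $G_\Xi\cap G_{\Xi'}$ changes the expectations in (B.2) and (B.3) by $O(b^4)$.

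So $\Pi$ has mass at least $1/2$, and its $n$-fold product has mass at most $\exp(CJ^2\log p)$. In $\int v_kv'_l\,d\Pi$, the density cancels the denominators $f_\Xi$ and $f_{\Xi'}$. Thus (B.3) gives

$$\Big|\int v_kv_l'\,d\Pi\Big|\le CJ^{-2}(b^2|\boldsymbol\xi_k^T\boldsymbol\xi'_l|+mb^4).$$

Under the normalized product measure, it follows that

$$\|E\Gamma\|_F\le C(N/J^2+\rho/J)\log p=o(1).$$

The $n$ summands of $\Gamma$ are independent and have Frobenius norm at most $\ell b^2\rho/J$. Therefore $E\|\Gamma-E\Gamma\|_F\le\ell\rho/J=o(1)$. By the bounded differences inequality, $\|\Gamma\|_F>1/2$ has probability at most $\exp\{-J^2/(\ell\rho^2)\}$. Since $\rho\le p^{-c}$, the inner expectation in (B.6) is at most $e^{-J^2}$.

Next consider $N>N_0$. By (B.4), $m\le2J^2p^{-c}$ and $u_0J^2\ge p^{c/3}$ for large $n$. In particular $CJ^{-2}\log p\le u_0/2$. By (B.2) and Lemma 4(b), these pairs contribute at most

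$$
E\Big[1\{\Xi\in\mathcal X,N>N_0\}e^{C(m+N^2/J^2)\log p}\Big]\le\exp\big(Cm\log p-u_0N_0^2/2+2u_0J^2m\big).
$$

Here $J^2m=o(N_0^2)$ and $J^2=o(u_0N_0^2)$, so this too is at most $e^{-J^2}$. Finally $\ell m=o(J^2)$, and (B.6) gives $\mathcal I\le2+o(1)$. ∎

**LEMMA 6:** *Assume (B.4), fix $\delta>0$, and let $a=\sqrt{2\log m}-\delta\sqrt{\log p}$. Then, uniformly in $\Xi$,*

$$P_{S,\Xi}\Big(\min_{j\in S}T_j^0\le\mu-a\Big)\to1.$$

*Proof.* The response differs from a standard normal variable independent of $\mathbf x$ by $o(1)$ in every $L^\nu$. So the $T_j^0$, $j\in S$, have mean $\mu$, variance $1+o(1)$ and correlations $o(1)$, uniformly. Truncating their summands at $\ell$ leaves them unchanged w.o.p., and changes these moments by $o(1)$.

We use Proposition 2.1 of Chernozhukov et al. (2017). Consider $n$ independent, identically distributed, centered vectors in $\mathbb R^m$, whose coordinates are bounded by $B$ and have variances of order one. The proposition implies that their normalized sum and the Gaussian vector with the same covariance give every rectangle the same probability, up to $C\{B^2\log^7(mn)/n\}^{1/6}$. Here this error tends to zero. By Slepian's inequality, the minimum of the centered Gaussian vector is at most $-\sqrt{2\log m}+o_P(\sqrt{\log p})$. ∎

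*Combining the lemmas.* Let $1\le d\le p^{1-\gamma}$ and $J\le p$, and let $\bar m\le\min(s,9J^2)$ be a positive integer. Put $a_0=\sqrt{2\log\bar m}$ and

$$\mu=(1-\varepsilon)\{\sqrt{2\log(p/d)}+a_0\}.$$

Decreasing $\varepsilon$ strengthens the claims, so we may assume $\mu\ge a_0$. Take $m=\lceil\bar mp^{-\delta}\rceil$ for a small fixed $\delta$, and take $a$ as in Lemma 6. Then (B.4) holds, because $s\le A\sqrt n$. Also $|a|\le\mu$, $a=a_0-O(\sqrt{\delta\log p})$ and $m\le e^{a_0^2/2}$.

Let "avg" denote the average over $m$-sets $S$, or over pairs $(S,j)$ with $j\in S$. Suppose that events $\mathcal E_{S,j}$ satisfy

$$\operatorname{avg}P_{S\setminus\{j\}}(\mathcal E_{S,j})\le p^{o(1)}d/p. \tag{B.7}$$

Note that

$$a_0^2/2+\mu^2/2-(\mu+a_0)^2/4=(\mu-a_0)^2/4\le\tfrac12(1-\varepsilon)\log(p/d).$$

For small enough $\delta$, Lemma 5 and Jensen's inequality therefore give

$$
\operatorname{avg}\sum_{j\in S}P_S(\mathcal E_{S,j},\ T_j^0\le\mu-a)\le p^{C\sqrt\delta}(d/p)^{\varepsilon/2}+p^{-1}\to0. \tag{B.8}
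$$

Together with Lemma 6, this yields

$$\operatorname{avg}P_S\Big(\bigcap_{j\in S}\mathcal E_{S,j}\Big)\to0. \tag{B.9}$$

These bounds are uniform over the events. Randomized procedures are thus covered by conditioning on their random seed.

*Proof of Theorem 1(ii).* Take $J=\min(\lfloor K/2\rfloor,p)$, $\bar m=m_*$, $d=1$ and $\mathcal E_{S,j}=\{\tilde S=S\}$. For a fixed $(m-1)$-set $S'$, the events $\{\tilde S=S'\cup\{j\}\}$, $j\notin S'$, are disjoint. So the average in (B.7) is at most $1/(p-m+1)$. By (B.9), the probability of success, averaged over $S$ and $\Xi$, tends to zero. ∎

*Proof of Theorem 2(ii).* Take $J=p$, $\bar m=s$ and $d=1$. Let $\mathbf z$ have independent entries from $F$, independent of $\mathbf Y$. Choose a conditional quantile $c(\mathbf Y)$ such that

$$P\{\psi(\mathbf Y,\mathbf z)>c(\mathbf Y)\mid\mathbf Y\}\le\frac{\log p}p\le P\{\psi(\mathbf Y,\mathbf z)\ge c(\mathbf Y)\mid\mathbf Y\}.$$

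The events $\mathcal E_{S,j}=\{\psi(\mathbf Y,\mathbf X_j)>c(\mathbf Y)\}$ satisfy (B.7), and so (B.8) holds.

Each event in (B.8) now depends only on $(\mathbf Y,\mathbf X_j)$. By the symmetry of $F$, the law of this pair is the same for every $\Xi$ and every $S$ containing $j$. So the sum in (B.8) tends to zero for a fixed $S$ and the matrix $\Xi$ of all ones. This is a two-component model.

In that model, with probability tending to one, some inactive covariate has score at least $c(\mathbf Y)$. A marginal rule can then return $S$ only if $\mathcal E_{S,j}$ occurs for all $j\in S$. By (B.8) and Lemma 6, this has probability tending to zero. ∎

### Appendix C. *Proofs of Theorem 3 and Corollary 1*

**LEMMA 7:** *Let $nb^4\le\log p$ and $m=\lceil C_1K(K+\log p)/(nb^4)\rceil$, with $C_1$ a large constant. There is an estimator $\tilde S$ such that, under every $P\in\mathcal P(b)$, with probability at least $1-1/p$,*

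$$|\tilde S|\le|S|\qquad\text{and}\qquad|S\setminus\tilde S|\le\min(s,m).$$

*Proof.* Every model in the class has $|S|\le\min(s,C/b^2)$. If $m$ exceeds this bound, take $\tilde S=\emptyset$. Otherwise $mb^2\le C$, and also $m\ge2K$.

The $m\times m$ matrices with rank at most $K$ and Frobenius norm one have a $1/4$-net $\mathcal N$ with at most $36^{(2m+1)K}$ members (Candès and Plan, 2011, Lemma 3.1). The difference of two such matrices splits into two orthogonal parts of rank at most $K$. So the maximum of a linear functional over the whole set is at most twice its maximum over $\mathcal N$.

For each $m$-set $I$ and each $\Theta\in\mathcal N$, indexed by $I$, consider the variable

$$\tfrac12\,y^2\sum_{j\ne l}\Theta_{jl}x_jx_l.$$

Its mean is $\sum_{j\ne l}\Theta_{jl}M_{jl}$. Its variance is bounded, since $\|\sum_{j\ne l}\Theta_{jl}x_jx_l\|_4\le C\|\Theta\|_F$ for independent centered variables with bounded eighth moments (Whittle, 1960).

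Estimate each mean by the median of $n_*=\lceil Cm(K+\log p)\rceil$ block averages. We have $n_*/n\le Cm^2b^4/(C_1K)\le1$ for large $C_1$. By the inequalities of Chebyshev and Hoeffding and a union bound, with probability at least $1-1/p$ every estimate has error at most

$$t_*=C\sqrt{n_*/n}\le Cmb^2/\sqrt{C_1K}.$$

Work on this event, and call $I$ significant if one of its estimates exceeds $t_*$. A set disjoint from $S$ is not significant. If $I\subset S$, then (A.2) shows that the submatrix $\Omega_I$ satisfies $\|\Omega_I\|_F^2\ge m^2/K\ge2m$. Hence

$$
\sum_{j\ne l}\frac{\Omega_{jl}}{\|\Omega_I\|_F}M_{jl}\ge b^2\,\frac{\|\Omega_I\|_F^2-m}{\|\Omega_I\|_F}\ge\frac{mb^2}{2\sqrt K}.
$$

So some member of $\mathcal N$ has mean at least $mb^2/(4\sqrt K)$. This exceeds $2t_*$ for large $C_1$, and $I$ is significant.

Let $\tilde S$ be a smallest set that meets every significant set. The set $S$ meets them all, so $|\tilde S|\le|S|$. Every $m$-subset of $S$ is significant, so $|S\setminus\tilde S|<m$. ∎

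*Proof of Theorem 3.* If $|\tilde S|\le|S|$, then $|\tilde S\triangle S|\le2|S\setminus\tilde S|$. So Lemma 7 bounds the risk over $\mathcal P(b)$ by $2\min(s,m)+1\le Cm_0$.

For the lower bound we use the models (B.1), whose rescaling changes $b$ by a bounded factor. Take $J=\lfloor K/2\rfloor$ and

$$m=\min\{s,\lfloor c_1K(K+\log p)/(nb^4)\rfloor\},$$

where $c_1$ is small and $c_0$ is much smaller. Then $m\asymp m_0$. Let $\bar P_S$ be the average of $P_{S,\Xi}$ over $\Xi\in\mathcal X$. This set has probability at least $1/2$, so (B.2) gives

$$
E_Q(d\bar P_S/dQ)^2\le4E\big[1\{\Xi\in\mathcal X\}\exp\{Cnb^4(m+N^2/J^2)\}\big].
$$

If $K\le\log p$, we use $N^2\le C_0(m+J)Jm$. The exponent is then at most $Cmnb^4(1+m/J)\le Cc_1m\log p$.

If $K>\log p$, then $nb^4(m+J)\le Cc_1J^2$. Lemma 4(b) applies, and bounds the right side by $4\exp(Cnb^4m)$.

In both cases the second moment is at most $4p^{\gamma m/4}$ when $c_1$ is small.

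Now let $S$ be a uniformly random $m$-set. The event $|\tilde S\triangle S|\le m/2$ requires $|\tilde S|\le3m/2$ and $|\tilde S\cap S|\ge m/2$. Under $Q$, the estimator is independent of $S$, so this event has probability at most

$$2^m\{3m/(2p)\}^{m/2}\le(6p^{-\gamma})^{m/2}.$$

By the Cauchy–Schwarz inequality, its average probability under $\bar P_S$ is at most $2(36p^{-\gamma})^{m/8}$. This is at most $1/2$ for large $p$. The average risk is therefore at least $m/4$. ∎

*Proof of Corollary 1.* For the lower bound, take $J$ and $\bar m$ as in the proof of Theorem 1(ii), and let $\mathcal E_{S,j}=\{j\in\tilde S,\ |\tilde S|\le d\}$. The average in (B.7) is at most $d/(p-m+1)$, and (B.9) applies.

For the upper bound, we may take $b^2=(1+\varepsilon)b_d^2$. Apply Lemma 7 to $\lfloor n/(\log p)^2\rfloor$ observations. With probability tending to one, this gives a set of size at most $s$ that misses at most $\ell m_*$ active covariates. Compute the $T_j$ from the remaining observations, and add every $j$ with $T_j>\sqrt{2\log(p/d)}+1$.

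By Lemma 1(a), the expected number of inactive covariates added is $o(d)$. So the final set has size at most $2s+o_P(d)$, which is at most $d$ with probability tending to one. By Lemma 1(b) and the independence of the two samples, each missed active covariate is missed again with probability at most $p^{-\varepsilon^2\gamma/2}/m_*$. A union bound completes the proof. ∎
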